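# Tight Proportionality Guarantees for Equal Shares with Bounded Overspending

Claude

*Autonomous unpublished manuscript*

The Method of Equal Shares with Bounded Overspending (BOS) is a participatory budgeting rule that gives up some proportionality to use the budget better. For cost utilities, it is known to satisfy extended justified representation (EJR) up to one project and an additive loss of $\frac{n-|S|}{2|S|}c^*$. Here $S$ is a group among $n$ voters and $c^*$ is the largest cost. We halve this loss and extend the guarantee to all additive utilities and to the stronger axiom of strong EJR+. The new loss is $\frac{n-|S|}{4|S|}u^*$, where $u^*$ is the largest utility, and it is optimal for every $n$ and $|S|$. For cost utilities it remains optimal for every rational share $|S|/n\le 1/6$. We also determine the exact worst case in approval committee elections and give an asymptotically tight bound on average satisfaction. For the variant BOS+, the optimal constant is approximately $0.431$ instead of $1/4$.

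**Contents.** 1 Introduction · 2 Preliminaries · 3 Proportionality Guarantees of BOS · 4 Average Satisfaction under BOS · 5 Proportionality Guarantees of BOS+ · 6 Conclusion · A Deferred Proofs

## 1 Introduction

In participatory budgeting (PB), a community votes on projects of different costs and funds some of them from a common budget. An outcome is proportional if each group of voters with shared interests benefits roughly as much as it could by spending its own part of the money. This requirement is formalized by EJR [Aziz et al., 2017; Peters et al., 2021] and by its strengthenings EJR+ [Brill and Peters, 2023] and strong EJR+ [Skowron, 2026b]. The Method of Equal Shares [Peters and Skowron, 2020; Peters et al., 2021] satisfies all three up to one project.

Equal Shares can leave much of the budget unused, and it can reject a very popular project whose supporters are slightly short of money. Papasotiropoulos et al. [2024] therefore proposed BOS, which lets voters pay more than they hold. Such payments may consume the share of another group, and the question is how much that group can lose.

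Their main theorem (Theorem 3 there) bounds the loss by $\frac{n-|S|}{2|S|}c^*$ for approval ballots with cost utilities. They give the same bound for a variant called BOS+. They also construct committee elections, of size $k=4\ell^2+\ell$ for a group entitled to $\ell$ seats, in which the loss is half of this bound. BOS has since been adapted to general constraints [Skowron, 2026a]. To our knowledge, the factor-two gap has remained open, and no such guarantee was known for general additive utilities, although the rule is defined for them. We prove the following.

**Additive utilities.** BOS satisfies strong EJR+ up to one project and a loss of $\frac{n-|S|}{4|S|}u^*$ (Theorem 2). This is optimal for all $n$ and $|S|$, even for plain EJR (Proposition 6).

**Cost utilities.** The bound is still optimal for each rational share $|S|/n\le1/6$. Groups with $|S|/n\ge 2/3$ suffer no additional loss (Propositions 6 and 7).

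**Committee elections.** With approval ballots and worst-case tie-breaking, a cohesive group entitled to $\ell$ of $k$ seats can lose exactly $\min(\ell,\lfloor\frac{k-\ell}{4\ell}\rfloor)$ of them (Theorem 8). The previous bound was $\lceil\frac{k-\ell}{2\ell}\rceil$.

**Average satisfaction.** The average member of a cohesive group receives at least half of its EJR target, after deducting one project and the loss above. This is asymptotically tight (Theorem 9 and Proposition 11).

**BOS+.** Theorem 2 holds for BOS+ with $1/4$ replaced by $\kappa\approx0.431$. No smaller constant works for all groups, even for cost utilities (Theorem 12 and Proposition 14).

Our main proof keeps the outline of Papasotiropoulos et al. [2024]: bound the prices, bound the overspending, and count the money. They bound the average overspending in a round. A short estimate for each voter separately saves the factor of two and needs no assumption on the utilities. We combine it with the induction that Skowron [2026b] uses for Equal Shares.

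## 2 Preliminaries

An election consists of projects $C$, voters $V=\{v_1,\dots,v_n\}$, and a budget $b$. Project $c$ has $\mathrm{cost}(c)\in(0,b]$, and voter $v_i$ has utility $u_i(c)\ge0$ for it. She *supports* $c$ if $u_i(c)>0$. Costs and utilities extend additively to sets of projects. For a nonempty group $S\subseteq V$ we write $s=|S|$ and $u_S=\sum_{v_i\in S}u_i$. We also set
$$B=\frac bn,\qquad u^*=\max_{i,c}u_i(c),\qquad c^*=\max_c\mathrm{cost}(c),\qquad t_S=\frac{n-s}{4s}\,u^*.$$

Under *cost utilities*, $u_i(c)=\mathrm{cost}(c)$ if $v_i$ approves $c$, and $u_i(c)=0$ otherwise. In this case $u^*\le c^*$. An *approval committee election* has cost utilities, unit costs, and an integer budget $b=k$. A project *fits* if its cost is at most the unspent part of $b$.

### 2.1 Method of Equal Shares with Bounded Overspending

Each voter has an account $b_i$, initially equal to $B$. We call a pair $(\alpha,\rho)$ with $\alpha\in(0,1]$ and $\rho>0$ an *offer* for $c$ if
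$$\alpha\,\mathrm{cost}(c)=\sum_{v_i\in V}\min\big(b_i,\alpha\rho\,u_i(c)\big).\tag{1}$$
Its *fraction* is $\alpha$ and its *ratio* is $\rho/\alpha$. An offer of least ratio is *best*.

> **BOS** [Papasotiropoulos et al., 2024]. In each round, take a best offer $(\alpha,\rho)$ over all unselected projects that fit, and select its project $c$. Voter $v_i$ pays $p_i=\min(b_i,\alpha\rho\,u_i(c))/\alpha$, and her account becomes $\max(0,b_i-p_i)$. Stop when no such offer exists.

The payments sum to $\mathrm{cost}(c)$ and satisfy $p_i\le\rho u_i(c)$. The new account also equals $\max(0,b_i-\rho u_i(c))$, as in the original formulation. If $p_i>b_i$, the voter *overspends* by $p_i-b_i$. All our guarantees hold for every way of breaking ties.

Two observations follow from (1).

**(O1)** If $\sum_i\min(b_i,xu_i(c))\ge\mathrm{cost}(c)$, then by continuity $c$ has an offer $(1,\rho)$ with $\rho\le x$.

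**(O2)** Let $R$ be the set of supporters of $c$ who have money, and let $\rho_0=\mathrm{cost}(c)/u_R(c)$. Every offer for $c$ has $\rho\ge\rho_0$. If each $v_i\in R$ holds at least $\rho_0u_i(c)$, the unique best offer for $c$ is $(1,\rho_0)$. If each holds exactly $\alpha\rho_0u_i(c)$ with $\alpha\le1$, it is $(\alpha,\rho_0)$. Under cost utilities, $\rho_0=1/|R|$.

**Example 1.** Take ten voters and five seats. Two voters approve only $X$. The other eight approve $A_1,A_2,A_3$. Four of these also approve $Y$, and the other four approve $Z$. BOS first selects $A_1,A_2,A_3$, leaving each of the eight with $1/8$. Now $Y$ and $Z$ have the offer $(1/2,1/4)$, which ties with the offer $(1,1/2)$ for $X$. If $Y$ and $Z$ are selected, eight voters overspend by $1/8$ each, and $X$ no longer fits. ⌟

### 2.2 Proportionality Axioms

Below, the loss $t\ge0$ may depend on the election and on the group. As in Papasotiropoulos et al. [2024], "up to $t$" also allows for one missing project.

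**Definition 1 (EJR up to $t$).** For $T\subseteq C$ and $\gamma\colon T\to\mathbb R_{>0}$, a group $S$ is *$(\gamma,T)$-cohesive* if $\mathrm{cost}(T)\le sB$ and $u_i(c)\ge\gamma(c)$ for all $v_i\in S$ and $c\in T$. Write $\gamma(T)=\sum_{c\in T}\gamma(c)$. An outcome $W$ satisfies *EJR up to $t$* if, for each such group with $T\not\subseteq W$, there are $v_i\in S$ and $\hat c\in T\setminus W$ with $u_i(W)+u_i(\hat c)>\gamma(T)-t$. ⌟

**Definition 2 (Strong EJR+ up to $t$).** For a group $S$ and a project $\hat c\notin W$ with $u_S(\hat c)>0$, let
$$\pi(d)=\frac{\mathrm{cost}(d)}{u_S(d)}\in(0,\infty],\qquad \tau=\pi(\hat c),\qquad w_i(X)=\sum_{d\in X}u_i(d)\min(\pi(d),\tau).$$
The outcome $W$ satisfies *strong EJR+ up to $t$* if, for all such $S$ and $\hat c$, some $v_i\in S$ has $w_i(W\cup\{\hat c\})>B-\tau t$. ⌟

For $t=0$, these are the up-to-one axioms of Peters et al. [2021] and Skowron [2026b]. The number $\tau$ is the price per unit of utility at which $S$ could buy $\hat c$, so $t$ is measured in utility in both definitions. The next lemma adds the loss term to implications shown by Skowron [2026b].

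**Lemma 1.** *Let $W$ satisfy strong EJR+ up to $t$.*

*(a) $W$ satisfies EJR up to $t$.*

*(b) Under cost utilities, if all voters of $S$ approve $\hat c\notin W$, then some $v_i\in S$ has $u_i(W)+\mathrm{cost}(\hat c)>sB-t$.*

*Proof.* In (b) we have $\tau=1/s\le\pi(d)$ for all $d$. Thus $w_i(X)=u_i(X)/s$, and the statement follows.

For (a), let $\hat c$ maximize $\gamma(c)/\mathrm{cost}(c)$ over $T\setminus W$. Scale all utilities, $\gamma$, and $t$ by a common factor so that $\gamma(\hat c)=\mathrm{cost}(\hat c)$. This affects neither definition, and it gives $s\tau\le1$. By the choice of $\hat c$, the set $T'=\{d\in T:\gamma(d)>\mathrm{cost}(d)\}$ is contained in $W$. Moreover,
$$D:=\gamma(T')-\mathrm{cost}(T')\ge\max\big(0,\gamma(T)-sB\big).\tag{2}$$
For $d\in T'$ we have $s\pi(d)\le\mathrm{cost}(d)/\gamma(d)<1$. Hence $u_i(d)(1-s\pi(d))\ge\gamma(d)-\mathrm{cost}(d)$ for all $v_i\in S$. The voter given by Definition 2 therefore satisfies
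$$sB-t<s\,w_i(W\cup\{\hat c\})\le u_i(W\cup\{\hat c\})-D.$$
Now apply (2). ∎

## 3 Proportionality Guarantees of BOS

We begin with the main result.

**Theorem 2.** *For arbitrary additive utilities, BOS satisfies strong EJR+ up to $t_S=\frac{n-|S|}{4|S|}u^*$.*

*Proof.* Fix a run with outcome $W$, and fix $S$ and $\hat c$ as in Definition 2. Call a round *early* if $\hat c$ fits at its start. The early rounds form an initial segment of the run.

**Claim 3.** *If all rounds in an initial segment of a run have ratio at most $x$, then each voter pays at most $B+xu^*/4$ in total during that segment.*

*Proof.* Consider a round that selects $d$ with offer $(\alpha,\rho)$, and let $\mu=\min(b_i,\alpha\rho u_i(d))$. Then
$$p_i-b_i\le\frac\mu\alpha-\mu\le(1-\alpha)\rho\,u_i(d)=\alpha(1-\alpha)\,\frac\rho\alpha\,u_i(d)\le\frac{xu^*}4.\tag{3}$$
A voter who overspends is left with an empty account and pays nothing afterwards. So she overspends at most once. ∎

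If some $v_i\in S$ has $w_i(W\cup\{\hat c\})>B$, we are done. Otherwise the following claim applies.

**Claim 4.** *Suppose that $w_i(W\cup\{\hat c\})\le B$ for all $v_i\in S$. Then every early round has ratio at most $\tau$, and each $v_i\in S$ pays at most $w_i(\{d\})$ for the project $d$ selected in it. Moreover, BOS does not stop while $\hat c$ fits.*

*Proof.* We use induction on the early rounds. Just before $d$ is selected, the bounds on earlier payments and the assumption give
$$b_i\ge w_i(\{d\})+\tau u_i(\hat c)\qquad\text{for all }v_i\in S.$$
By (O1), $\hat c$ has an offer of ratio at most $\tau$. If $\pi(d)\le\tau$, then $b_i\ge\pi(d)u_i(d)$ for all $v_i\in S$, so $d$ has an offer of ratio at most $\pi(d)$. The chosen offer thus satisfies $\rho\le\rho/\alpha\le\min(\pi(d),\tau)$. It follows that $p_i\le\rho u_i(d)\le w_i(\{d\})$, which completes the induction.

Initially and after each early round, all $v_i\in S$ have $b_i\ge\tau u_i(\hat c)$. So $\hat c$ has an offer for as long as it fits. ∎

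Let $W'\subseteq W$ be the set selected in the early rounds. Claim 4 bounds the payments of $S$, and Claim 3 bounds those of the other voters. Together they give
$$\mathrm{cost}(W')\le\sum_{v_i\in S}w_i(W)+(n-s)\Big(B+\frac{\tau u^*}4\Big)=\sum_{v_i\in S}w_i(W)+b-s(B-\tau t_S).\tag{4}$$
By Claim 4, $\hat c$ does not fit after these rounds, so $\mathrm{cost}(W')>b-\mathrm{cost}(\hat c)$. Since $\mathrm{cost}(\hat c)=\sum_{v_i\in S}w_i(\{\hat c\})$, we obtain
$$\sum_{v_i\in S}w_i(W\cup\{\hat c\})>s(B-\tau t_S).$$
One of the $s$ summands exceeds $B-\tau t_S$. ∎

Lemma 1 now yields the following.

**Corollary 5.** *For additive utilities, BOS satisfies EJR up to $t_S$. Under cost utilities, a most satisfied voter $v_i$ of any group $S$ has*
$$u_i(W)>\frac{|S|}{n}\,b-\frac{n-|S|}{4|S|}\,c^*-\mathrm{cost}(\hat c)$$
*for every unselected project $\hat c$ approved by all of $S$.*

If $S$ unanimously approves a set $T$ with $\mathrm{cost}(T)\le|S|b/n$, this gives the theorem of Papasotiropoulos et al. [2024] with half the loss. No further reduction is possible in general. Statements marked ♠ are proved in Appendix A.

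**Proposition 6 (♠).** *In each case below there is an election with $u^*=1$ in which every outcome of BOS violates EJR up to $t$ for a group $S$.*

*(a) Additive utilities, any prescribed $n>|S|\ge1$, and any $t<\frac{n-|S|}{4|S|}$.*

*(b) Cost utilities with $c^*=1$, any prescribed rational share $|S|/n\in(0,1/6]$, and any $t<\frac{n-|S|}{4|S|}$.*

Some restriction on the share is necessary in (b).

**Proposition 7 (♠).** *Under cost utilities, let $W$ be an outcome of BOS. If $|S|\ge2n/3$ and all of $S$ approve $\hat c\notin W$, then some $v_i\in S$ has $u_i(W)+\mathrm{cost}(\hat c)>|S|b/n$.*

### 3.1 Committee Elections

A group is *$\ell$-cohesive* if it has at least $\ell n/k$ members and they approve at least $\ell$ common candidates. In this setting we can identify the worst case for all parameters.

**Theorem 8.** *Let $1\le\ell\le k$ be integers, and let $j=\min(\ell,\lfloor\frac{k-\ell}{4\ell}\rfloor)$. In an approval committee election with $k$ seats, every $\ell$-cohesive group has a member who approves at least $\ell-j$ candidates selected by BOS. For some such election, group, and tie-breaking, no member approves more.*

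*Proof.* Suppose every member of an $\ell$-cohesive group $S$ has utility at most $\ell-1$, as otherwise the bound holds. Then some commonly approved candidate $\hat c$ is unselected. We have $\tau=1/s$ and $w_i(W\cup\{\hat c\})\le\ell/s\le B$, so Claim 4 and (4) apply. A unit-cost candidate fails to fit only when all $k$ seats are filled, so $\mathrm{cost}(W')=b$. Thus (4) gives
$$\frac{u_S(W)}s\ge sB-t_S\ge\ell-\frac{k-\ell}{4\ell}.$$
The bound follows because utilities are nonnegative integers.

For tightness with $j=0$, let the group approve only its $\ell$ common candidates. For $j\ge1$ we vary the parameters in the construction of Papasotiropoulos et al. [2024]. Take $n=2jk$ voters, of whom $s=2j\ell$ form $S$ and approve $\ell$ candidates of their own. The other voters all approve $k-\ell-j$ further candidates. They are split into $2j$ blocks of size $k-\ell$, and each block also approves one private candidate.

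By (O2), the $k-\ell-j$ widely approved candidates are selected first. Each block then holds $1/2$ in total, so its private candidate has ratio $2/(k-\ell)\le1/(2j\ell)=1/s$. Breaking any ties against $S$, BOS selects all $2j$ private candidates. Only $\ell-j$ seats remain. ∎

In particular, BOS guarantees the full EJR requirement to $\ell$-cohesive groups if and only if $\ell>k/5$.

## 4 Average Satisfaction under BOS

The axioms above promise one well-served voter per group. Exact EJR also implies that the average member receives about half of the target [Sánchez-Fernández et al., 2017; Skowron, 2026a]. This is proved by applying the axiom to smaller and smaller subgroups. For BOS the loss grows as the subgroup shrinks, so we argue directly.

**Theorem 9.** *For additive utilities, let $W$ be an outcome of BOS and let $S$ be $(\gamma,T)$-cohesive with $T\not\subseteq W$. Then some $\hat c\in T\setminus W$ satisfies*
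$$\frac{u_S(W)}{|S|}\ge\frac12\big(\gamma(T)-\gamma(\hat c)-t_S\big).$$

*Proof.* Choose $\hat c$, scale the utilities, and define $T'$ and $D$ as in the proof of Lemma 1. Scaling does not change the selections or payments of BOS. Put $a=\mathrm{cost}(\hat c)=\gamma(\hat c)$, so that $u_i(\hat c)\ge a$ for all $v_i\in S$.

As before, a round is early if $\hat c$ fits at its start. Call $\alpha/\rho$ the *strength* of a round. Let $M(x)$ be the total payment of $S$ in early rounds of strength at least $x$. This function is nonnegative and nonincreasing.

**Claim 10.** $\int_0^sM(x)\,dx\ge\frac s2(sB-a-t_S)$.

*Proof.* We may assume $sB>a+t_S$. Let $\sigma=0$ if $\hat c$ still fits at the end of the run. Otherwise let $\sigma>0$ be the least strength of an early round.

First take $x>\sigma$. Consider the start of the first early round of strength below $x$. If there is none, then $\sigma=0$, and we consider the end of the run instead. At this moment $\hat c$ fits but has no offer of ratio at most $1/x$. By (O1), $\sum_{v_i\in S}\min(b_i,a/x)<a$. Since $b_i\le B$, we have
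$$b_i\le\max(1,xB/a)\cdot\min(b_i,a/x).$$
So $S$ holds at most $\max(a,xB)$. All preceding rounds were early and had strength at least $x$, which gives
$$M(x)\ge sB-\max(a,xB)\qquad(x>\sigma).\tag{5}$$

Now take $0<x\le\sigma$. Monotonicity and (5) give
$$M(x)\ge sB-\max(a,\sigma B).\tag{6}$$
The early rounds cost more than $b-a$ in total. By Claim 3, each voter outside $S$ pays at most $B+u^*/(4\sigma)$ in them. Hence we also have
$$M(x)\ge sB-a-s\,t_S/\sigma.\tag{7}$$

We distinguish three cases.

- If $\sigma\ge s$, then by (7) the integral is at least $s(sB-a-t_S)$.
- If $\sigma\le a/B$, then by (6) the bound in (5) holds for all $x>0$. The integral is at least $s^2B/2-a^2/(2B)\ge\frac s2(sB-a)$.
- If $a/B<\sigma<s$, we use the mean of (6) and (7) on $(0,\sigma]$, and (5) on $(\sigma,s]$. The integral is at least
$$\sigma sB-\frac{\sigma^2B+\sigma a+s\,t_S}2+\frac{B(s-\sigma)^2}2=\frac{s^2B-\sigma a-s\,t_S}2.$$

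Each of these bounds is at least $\frac s2(sB-a-t_S)$. ∎

Suppose $S$ pays $p$ in total for a project $d$ in a round of strength $y$. Then $p\le\rho u_S(d)\le u_S(d)/y$, so $u_S(d)\ge p\min(y,s)$. If $d\in T'$, then $p\le\mathrm{cost}(d)$ gives the stronger bound
$$u_S(d)\ge s\gamma(d)\ge p\min(y,s)+s\big(\gamma(d)-\mathrm{cost}(d)\big).$$
The terms $p\min(y,s)$ of the early rounds sum to $\int_0^sM(x)\,dx$. Summing over all of $W\supseteq T'$ and using Claim 10, we get
$$\frac{u_S(W)}s\ge\frac{sB-a-t_S}2+D\ge\frac{\gamma(T)-a-t_S}2,$$
where the last step follows from (2). ∎

The bound is asymptotically tight throughout the range in which it is informative.

**Proposition 11 (♠).** *For every $x\in(0,1)$ there is a sequence of elections with cost utilities and $(\mathrm{cost},T)$-cohesive groups $S$ such that the outcomes $W$ of BOS satisfy*
$$\frac{c^*}{\mathrm{cost}(T)}\to0,\qquad\frac{t_S}{\mathrm{cost}(T)}\to x,\qquad\frac{u_S(W)}{|S|\,\mathrm{cost}(T)}\to\frac{1-x}2.$$

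## 5 Proportionality Guarantees of BOS+

BOS+ uses the best offer only to set an overspending allowance, which it then extends to every voter. We follow the pseudo-code of Papasotiropoulos et al. [2024], with the requirement from their main text that the selected project fits. Each voter has a counter $o_i$ of past overspending, initially zero.

> **BOS+.** While some unselected project fits and has an offer, do the following.
>
> 1. Find the project $c$ and the offer $(\alpha,\rho)$ that BOS would choose. Let $R=\{v_i:0<b_i\le\rho u_i(c)\}$. Set $\Delta=(1-\alpha)\mathrm{cost}(c)/|R|$, or $\Delta=0$ if $\alpha=1$.
> 2. Put $b_i'=b_i+\max(0,\Delta-o_i)$. Select an unselected project $d$ that fits and satisfies $\mathrm{cost}(d)=\sum_i\min(b_i',\rho'u_i(d))$ for the least $\rho'$. Voter $v_i$ pays $\min(b_i',\rho'u_i(d))$. The payment is taken from $b_i$ as far as possible, and the remainder is added to $o_i$.

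Define
$$\kappa=\max_{0\le z\le1}z^2(1-z^2)(1+z)\approx0.431.$$
The maximum is attained at $z=(1+\sqrt{41})/10$.

**Theorem 12.** *For arbitrary additive utilities, BOS+ satisfies strong EJR+ up to $\kappa\frac{n-|S|}{|S|}u^*$.*

*Proof.* We first bound the allowance. Like Papasotiropoulos et al. [2024], we compare the best offer with one of larger fraction. They raise the payments slightly. We raise the cap on payments from $\alpha\rho u_i(c)$ all the way to $\rho u_i(c)$.

**Claim 13.** *If $\alpha<1$ in step 1, then $R\neq\emptyset$ and $\Delta\le\kappa u^*\rho/\alpha$.*

*Proof.* Write $p=\mathrm{cost}(c)$ and $z=\sqrt\alpha$, and let $F(x)=\sum_i\min(b_i,xu_i(c))$. We have $\alpha p=F(\alpha\rho)\le F(\rho)\le F(\alpha\rho)/\alpha=p$. So for $\alpha'=F(\rho)/p$, the pair $(\alpha',\rho/\alpha')$ is an offer for $c$. Its ratio $\rho/\alpha'^2$ is at least $\rho/\alpha$, and hence $F(\rho)\le zp$.

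Let $R'=\{v_i:b_i>\rho u_i(c)\}$. Then
$$(1-z^2)\rho\,u_{R'}(c)\le F(\rho)-F(\alpha\rho)\le(z-z^2)p,$$
so $\rho u_{R'}(c)\le zp/(1+z)$. By (O2), $\rho(u_R(c)+u_{R'}(c))\ge p$. It follows that
$$\rho u^*|R|\ge\rho u_R(c)\ge\frac p{1+z}.$$
Thus $R\ne\emptyset$, and $\Delta\le(1-z^2)(1+z)\rho u^*\le\kappa u^*\rho/\alpha$. ∎

Voters in $R$ have $o_i=0$, so their allowances cover the missing part of $\mathrm{cost}(c)$. Step 2 therefore always finds a project.

Fix $S$ and $\hat c$. As before, we may assume that $w_i(W\cup\{\hat c\})\le B$ for all $v_i\in S$, and we repeat the induction of Claim 4. Before an early round that selects $d$, all $v_i\in S$ have
$$b_i'\ge b_i\ge w_i(\{d\})+\tau u_i(\hat c).$$
By (O1) for the accounts $b_i$, the ratio in step 1 is at most $\tau$. By (O1) for the accounts $b_i'$, we have $\rho'\le\min(\pi(d),\tau)$. Hence each $v_i\in S$ pays at most $w_i(\{d\})$ and keeps at least $\tau u_i(\hat c)$. In particular, the rule does not stop while $\hat c$ fits.

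A round raises $o_i$ to at most $\max(o_i,\Delta)$. By Claim 13, each voter therefore pays at most $B+\kappa\tau u^*$ in the early rounds. These rounds cost more than $b-\mathrm{cost}(\hat c)$, so
$$\sum_{v_i\in S}w_i(W\cup\{\hat c\})>sB-(n-s)\kappa\tau u^*.$$
Averaging over $S$ finishes the proof. ∎

The constant is optimal, so the worst case of BOS+ is strictly worse than that of BOS.

**Proposition 14 (♠).** *For every $\kappa'\in[0,\kappa)$ there is an election with cost utilities in which every outcome of BOS+ violates EJR up to $\kappa'\frac{n-|S|}{|S|}c^*$.*

## 6 Conclusion

We have determined the worst-case loss of proportionality under BOS for every group size, both for additive utilities and for approval committee elections. We have also found the optimal constant for BOS+. Two finer questions remain. For cost utilities, we have not determined the exact loss of BOS as a function of the share between $1/6$ and $2/3$. For BOS+, our lower bound uses groups of vanishing share, so larger groups may have better guarantees.

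## References

H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh (2017). Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48(2).

M. Brill and J. Peters (2023). Robust and verifiable proportionality axioms for multiwinner voting. *EC 2023*.

A. Filos-Ratsikas, S. Gogulapati, and G. Kalantzis (2026). Proportionality degree in participatory budgeting. arXiv:2603.09660.

G. Papasotiropoulos, S. Z. Pishbin, O. Skibski, P. Skowron, and T. Wąs (2024). Method of Equal Shares with Bounded Overspending. arXiv:2409.15005.

D. Peters, G. Pierczyński, and P. Skowron (2021). Proportional participatory budgeting with additive utilities. *NeurIPS 2021*.

D. Peters and P. Skowron (2020). Proportionality and the limits of welfarism. *EC 2020*.

L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. A. Fisteus, P. Basanta Val, and P. Skowron (2017). Proportional justified representation. *AAAI 2017*.

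P. Skowron (2026a). A general theory of proportionality with additive utilities. arXiv:2602.08504.

P. Skowron (2026b). Robust proportionality axioms for additive utilities. arXiv:2610.15516.

## Appendix A. Deferred Proofs

We call the voters in $V\setminus S$ *outsiders*. Under cost utilities, a *family of cost $y$ for $X\subseteq V$* is a finite set of projects approved exactly by $X$, each of cost at most $1$, with total cost $y$. By (O2), if the voters of $X$ can pay for the family in equal parts, each of its projects has best offer $(1,1/|X|)$.

Two of the constructions use the following fact.

**Claim 15.** *Under cost utilities, let a project of cost $1$ have $r$ supporters, and let $\alpha\in(0,1)$. Suppose that $(1-\theta)r$ supporters hold exactly $\alpha/r$ and the rest hold at least $\alpha/r$. Then $(\alpha,1/r)$ is an offer. If another offer has no larger ratio, then $\theta>0$ and that offer has fraction at least $\alpha(1-\theta)/\theta$.*

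*Proof.* The pair $(\alpha,1/r)$ satisfies (1). Let $(y\alpha,\rho)$ be another offer with ratio at most $1/(\alpha r)$, that is, with $\rho\le y/r$. Since $\rho\ge1/r$ by (O2), we have $y>1$. From (1) we get $y\alpha\le(1-\theta)\alpha+\theta y^2\alpha$. This means $y-1\le\theta(y^2-1)$, so $1\le\theta(y+1)$. ∎

### Proof of Proposition 6

**(a)** Let $B=n$ and $p\in(1/4,1/2)$, and let $N\ge B$ be an integer. The set $T$ consists of $N$ projects of cost $sB/N$. Each has utility $\gamma(c)=B/N$ for the members of $S$. So $S$ is $(\gamma,T)$-cohesive with $\gamma(T)=B$. Each outsider has $4B-1$ private projects of cost $1/4$ and one of cost $p$, and she values each of them at $1$. All other utilities are zero.

By (O2), offers for projects in $T$ have ratio at least $1$, and offers for projects of cost $p$ have ratio at least $p$. So the private projects of cost $1/4$ are selected first, at ratio $1/4$. Each outsider then holds $1/4$. Her last project has best offer $(1/(4p),p)$, with ratio $4p^2<1$.

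The private projects cost $(n-s)(B+p-1/4)\le b$ in total. Hence all of them are selected before any project of $T$. Consequently $T\not\subseteq W$, and all $v_i\in S$ and $\hat c\in T$ satisfy
$$u_i(W)+u_i(\hat c)\le\gamma(T)-\frac{n-s}s\Big(p-\frac14\Big)+\frac BN.$$
This is below $\gamma(T)-t$ when $p$ is close to $1/2$ and $N$ is large.

**(b)** Let $Y=(n-s)/s\ge5$, which is determined by the share, and let $m=\lceil Y/2\rceil\ge3$. Choose $s$ so that both $n-s=Ys$ and
$$h=\frac{s(2m-Y)}{m-1}$$
are integers. We have $0\le h\le2s/3$, because $2m-Y\le1$ if $m=3$ and $2m-Y<2$ if $m\ge4$.

Since $h+m(2s-h)=n-s$, we can split the outsiders into a set $H$ of size $h$ and blocks $V_1,\dots,V_m$ of size $2s-h$. Fix $\alpha\in(1/2,1)$, and put $q=1/(2s)$ and $B=m$. The projects are:

- a family for all outsiders, of cost $(n-s)(B-(m-1+\alpha)q)$;
- a family for $V_1\cup\dots\cup V_m$, of cost $(n-s-h)(m-1)q$;
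- projects $d_1,\dots,d_m$ of cost $1$, where $d_j$ is approved by the $2s$ voters of $H\cup V_j$;
- a family $T$ for $S$, of cost $sB$, whose projects cost at most $\varepsilon$ each.

As $n-s-h>2s$, the first two families are bought first, with equal payments. Each block voter then holds $\alpha q$, and each voter of $H$ holds $(m-1+\alpha)q$.

Apply Claim 15 to an unselected $d_j$, with $r=2s$ and $\theta=h/(2s)\le1/3$. A competing offer would need fraction at least $2\alpha>1$. So $(\alpha,q)$ is the unique best offer for $d_j$. Its ratio is $1/(2s\alpha)<1/s$, which beats every offer for a project in $T$. Each such purchase charges a voter of $H$ exactly $q$, so the argument applies to all $m$ projects in turn.

Every outsider overspends by $(1-\alpha)q$: a block voter when her project is bought, and a voter of $H$ in the last of these rounds. The total overspending is less than $Y/4\le sB$, so all these projects fit. Therefore $T\not\subseteq W$, and all $v_i\in S$ and $\hat c\in T$ satisfy
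$$u_i(W)+u_i(\hat c)\le\mathrm{cost}(T)-\frac{(n-s)(1-\alpha)}{2s}+\varepsilon.$$
This is below $\mathrm{cost}(T)-t$ when $\alpha$ is close to $1/2$ and $\varepsilon$ is small. ∎

### Proof of Proposition 7

Suppose that $u_i(W)+\mathrm{cost}(\hat c)\le sB$ for all $v_i\in S$. Then Claim 4 applies with $\tau=1/s$.

Consider an early round that selects $d$ with offer $(\alpha,\rho)$, so that $\rho\le\alpha/s$. Let $d$ have $r$ supporters in $S$ and $r'$ outside. By (O2), $r+r'\ge1/\rho\ge s$. As $r'\le n-s\le s/2$, we get $r'\le r$. By (3), the payments of $S$ and the overspending of the outsiders in this round sum to at most
$$\rho\,\mathrm{cost}(d)\big(r+(1-\alpha)r'\big)\le\alpha(2-\alpha)\frac{r\,\mathrm{cost}(d)}s\le\frac{u_S(d)}s.$$
Summing over the early rounds gives $b-\mathrm{cost}(\hat c)<(n-s)B+u_S(W)/s$. So the average utility in $S$ exceeds $sB-\mathrm{cost}(\hat c)$, a contradiction. ∎

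### Proof of Proposition 11

We exhaust some members of $S$ one at a time, as Filos-Ratsikas et al. [2026] do for Equal Shares. The share of the remaining members is then consumed by overspending.

For large $s$, let $h=\lfloor s\sqrt x\rfloor$, $m=s^3$, and $B=m/(2h)$. Let $S=\{v_1,\dots,v_s\}$, and let $T$ be a family for $S$ of cost $sB$. For each $j=h+1,\dots,s$, add $j$ new voters, and a family $C_j$ of cost $(j+1)B$ for these voters together with $v_j$. Finally, add $K=2(h+1)m$ voters, split into $m$ equal blocks. There is a family of cost $KB-m/2$ for all $K$ of them, and each block approves one private project of cost $1$.

The family of the $K$ voters is bought first. Each block then holds $1/2$, so its private project has best ratio $1/(h+1)$.

Next, the families $C_s,\dots,C_{h+1}$ are bought in this order. Indeed, once $C_s,\dots,C_{j+1}$ are bought, only $j$ members of $S$ have money. The projects of $C_j$ then have ratio $1/(j+1)$, and all others have ratio at least $1/j$.

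After that, projects in $T$ have ratio at least $1/h$, so the $m$ private projects are selected. The total cost is now $(n-h)B+m/2=b$. Thus everything selected so far did fit, and nothing from $T$ is selected.

We have $c^*=u^*=1$, $\mathrm{cost}(T)=sB\to\infty$, and $n-s=2(h+1)m+O(s^2)$. As $s\to\infty$,
$$\frac{t_S}{sB}=\frac{h(h+1)}{s^2}+o(1)\to x,\qquad\frac{u_S(W)}{s\cdot sB}=\frac1{s^2}\sum_{j=h+1}^s(j+1)\to\frac{1-x}2.\qquad∎$$

### Proof of Proposition 14

We use one project that keeps winning step 1 and losing step 2. It provides a large allowance to many voters who do not support it.

Let $z=(1+\sqrt{41})/10$ and $\alpha=z^2$. Take a positive rational $\theta<z/(1+z)$ and an integer $r$ such that $\theta r$ is an integer. Put
$$s=\lceil\alpha r\rceil-1,\qquad\Delta_0=\frac{1-\alpha}{(1-\theta)r}.$$
As $\theta\to z/(1+z)$ and $r\to\infty$, we have $s\Delta_0\to\kappa$. Fix $\theta$ and $r$ with $s\Delta_0>\kappa'$. The bound on $\theta$ gives $(1-\theta)\alpha+\theta<z$, so we can also fix $\beta>1$ with
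$$(1-\theta)\alpha+\theta\beta<z.\tag{8}$$

The outsiders form sets $P$, $Q$, and $X$, of sizes $(1-\theta)r$, $\theta r$, and $K>r$. Choose an integer $J$ so large that $\delta=\alpha/(rJ)$ satisfies $K\delta\le1$. Choose $B>\beta/r$ with $sB\ge K\Delta_0+1$. The projects are:

- a family $C_1$ for $P\cup Q\cup X$, costing $B-\beta/r$ per supporter;
- a family $C_2$ for $P\cup X$, costing $(\beta-\alpha)/r$ per supporter;
- a family $C_3$ for $X$, consisting of $J+\lfloor\Delta_0/\delta\rfloor$ projects of cost $K\delta$;
- one project $e$ of cost $1$, approved by $P\cup Q$;
- a family $T$ for $S$, of cost $sB$.

Using (8) and $K\delta\le1$, we get
$$(n-s)B+K\Delta_0-2\le\mathrm{cost}(C_1\cup C_2\cup C_3)\le(n-s)B+K\Delta_0\le b-1.\tag{9}$$
So every project fits as long as only projects from these three families have been selected.

BOS+ first buys $C_1$, then $C_2$, and then $J$ projects of $C_3$, all with $\Delta=0$. At this point each voter of $P$ holds $\alpha/r$, each voter of $Q$ holds $\beta/r$, and the voters of $X$ hold nothing.

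By Claim 15, the unique best offer for $e$ is $(\alpha,1/r)$. Indeed, a competing offer would need fraction at least $\alpha(1-\theta)/\theta>z$, which by (8) exceeds the money of $P\cup Q$. The ratio of this offer is $1/(\alpha r)<1/s$, and the projects of $C_3$ have no offers. So step 1 chooses $e$, with $R=P$ and $\Delta=\Delta_0$.

In step 2, a remaining project of $C_3$ has $\rho'=1/K$ whenever $o_i+\delta\le\Delta_0$ for the voters of $X$. Every other project needs $\rho'\ge1/r>1/K$. Buying from $C_3$ changes no account $b_i$, so the situation repeats until all of $C_3$ is selected.

By (9), all $v_i\in S$ and $\hat c\in T$ then satisfy
$$u_i(W)+u_i(\hat c)\le\mathrm{cost}(T)-K\Delta_0+3.$$
Here $c^*=1$, $n-s=K+r$, and $\Delta_0>\kappa'/s$. For large $K$ we have $K\Delta_0-3>\kappa'(n-s)/s$. Hence $T\not\subseteq W$, and EJR up to $\kappa'\frac{n-s}{s}c^*$ is violated. ∎
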